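# THE LARGEST UNIFORM IMPROVEMENT ON THE MLE OF A BOUNDED NORMAL MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a $p$-variate normal distribution with identity covariance matrix is known to lie in a ball of radius $m$, and the loss is squared error. We determine the largest amount $\Delta(m,p)$ by which the risk of the maximum likelihood estimator can be lowered at all points of the ball at once. For all $(m,p)$, it equals $\min(m^2,p^2/m^2)$ up to absolute constants. Exact asymptotic expressions are obtained when $m/p\to0$ and when $m/p\to\infty$. For all $(m,p)$, we construct a prior whose Bayes estimator dominates the maximum likelihood estimator and gains at least $\Delta(m,p)/2$. This prior is given by a recursion with polynomially many steps. A prior in closed form yields dominance when $m/p$ is small, whereas the boundary uniform prior, the fully uniform prior and its exponential tilts in $\|\theta\|^2$ all fail when $m/p$ is large. Finally, for any fixed convex body $K$, the largest uniform improvement on $mK$ is asymptotic, as $m\to\infty$, to four times the first Dirichlet eigenvalue of $mK$.

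*AMS subject classifications.* 62F10, 62F15, 62F30, 62C15.

*Key words and phrases.* Maximum likelihood estimator, restricted parameter space, Bayes estimators, maximin improvement, Dirichlet eigenvalue.

## 1. Introduction

When a mean vector is known to lie in a bounded convex set, the maximum likelihood estimator uses this information by projecting the observation onto the set. Under squared error loss this estimator is inadmissible. Two questions follow: how much better can one do, and which priors do better? We study them for $X\sim N_p(\theta,I_p)$ with $\theta\in\Theta(m)=\{\theta:\|\theta\|\le m\}$, where $\delta_{\rm mle}(x)=(m/\|x\|\wedge1)x$.

Inadmissibility goes back to Sacks (1963) and Charras and van Eeden (1991). For $p=1$, Moors (1981) gave explicit improvements, and Casella and Strawderman (1981) gave a Bayes improvement when $m\le1$. Marchand and Perron (2001) found explicit improvements for all $(m,p)$. They also showed that the Bayes estimator $\delta_{\rm BU}$ for the uniform prior on the boundary dominates $\delta_{\rm mle}$ when $m\le\sqrt p$, and they gave sufficient conditions, evaluated numerically, for other priors. Fourdrinier and Marchand (2010) showed that the exact cutoff for $\delta_{\rm BU}$ is asymptotic to $\sqrt{2p}$. Reviews are given by Marchand and Strawderman (2004) and van Eeden (2006).

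Marchand and Perron set out the goal of finding a prior whose Bayes estimator dominates $\delta_{\rm mle}$. Complete class theory says that one exists, and Kempthorne (1988) computed examples for $p=1$ under his maximin improvement criterion. We know of no earlier construction with a guaranteed gain for all $(m,p)$. The size of the possible gain also seems to be unknown. For instance, the truncated version of $\delta_{\rm BU}$ proposed by Marchand and Perron equals $\delta_{\rm mle}$ when $\|x\|^2\le m^2-p$, so its gain at the origin is exponentially small for large $m$.

More is known when the benchmark is $X$. Bickel (1981), Levit (1980) and Berkhin and Levit (1980) showed that, for fixed $p$ and $m\to\infty$, the minimax risk is $p-4j^2/m^2+o(m^{-2})$. Here $j$ is the first positive zero of the Bessel function $J_{p/2-1}$. This does not give dominance over $\delta_{\rm mle}$, whose risk on the boundary tends to $p-1/2$.

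Let $\Delta(m,p)$ be the maximin improvement on $\delta_{\rm mle}$. In Section 3 we show that $\Delta(m,p)$ is always of order $m^2\wedge(p^2/m^2)$, and that

$$
\Delta(m,p)\sim\Big(m-\frac{m^2}{\sqrt{m^2+p}}\Big)^2\ \text{ as } \frac mp\to0,
\qquad
\Delta(m,p)\sim\frac{4j^2}{m^2}\ \text{ as } \frac mp\to\infty .
$$

The dimension may vary in both limits. In the second, one can gain as much on $\delta_{\rm mle}$, uniformly in $\theta$, as one can gain on $X$.

Marchand and Perron condition on the length of $X$. We condition on its direction, and place an oscillating correction near the boundary. The idea of such a correction is due to Shao and Strawderman (1996), who used it for a positive normal mean. We show that its gain can pay for ending the Bickel–Levit shrinkage at the boundary, with constants free of the dimension.

Section 4 constructs dominating Bayes estimators for all $(m,p)$. It also shows that the priors considered by Marchand and Perron can reach radii of order $p$, and no further. Section 5 treats arbitrary convex bodies.

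The results have three limitations. The absolute constants are not evaluated, and those produced by the proofs are poor. For intermediate values of $m/p$, only the order of $\Delta(m,p)$ is found. For large $m/p$, the dominating prior is given by a recursion and not in closed form.

## 2. Definitions and preliminaries

The letters $c$ and $C$ denote positive absolute constants, whose values may change between statements. We write $Z=X-\theta$ and $\|Y\|_2=(\mathrm E_\theta Y^2)^{1/2}$.

Let $K\subset\mathbb R^p$ be a convex body, that is, a compact convex set with nonempty interior, and let $\delta_{\rm mle}$ be the projection onto $K$. The gain of an estimator and the maximin improvement are

$$
G(\theta,\delta)=\mathrm E_\theta\|\delta_{\rm mle}(X)-\theta\|^2-\mathrm E_\theta\|\delta(X)-\theta\|^2,
\qquad
\Delta(K)=\sup_\delta\inf_{\theta\in K}G(\theta,\delta).
$$

Thus $\Delta(m,p)=\Delta(\Theta(m))$. For a prior $\pi$ on $K$, let $M_\pi$ be the marginal density of $X$ and let $\delta_\pi(x)=x+\nabla\log M_\pi(x)$ be the Bayes estimator. Put

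$$Q(\pi)=\mathrm E_\pi\|\delta_\pi(X)-\delta_{\rm mle}(X)\|^2,$$

where $\mathrm E_\pi$ refers to the joint law of $(\theta,X)$.

The first Dirichlet eigenvalue $\Lambda(K)$ is the minimum of $\int\|\nabla u\|^2$ over $u\in H^1_0(\operatorname{int}K)$ with $\int u^2=1$. We have $\Lambda(\Theta(m))=j^2/m^2$. The trial function $1-\|x\|^2$ on the unit ball gives

$$4j^2\le2p(p+4)\le10p^2.\tag{1}$$

The following facts are standard.

**LEMMA 1.** (a) *For any prior $\pi$ and estimator $\delta$,*

$$\int G(\theta,\delta)\,\pi(d\theta)=Q(\pi)-\mathrm E_\pi\|\delta-\delta_\pi\|^2 .$$

*In particular, $\Delta(K)\le Q(\pi)$.*

(b) *The minimax risk on $K$ is at least $p-4\Lambda(K)$, and $\Delta(K)\le4\Lambda(K)$.*

PROOF. Part (a) is the orthogonality property of the posterior mean. For (b), let $\pi$ have density $u^2$, where $u$ attains $\Lambda(K)$, and let $\phi$ be the density of $Z$. By the Cauchy–Schwarz inequality, $\|\nabla M_\pi\|^2\le4M_\pi\,(\|\nabla u\|^2*\phi)$. The Bayes risk $p-\int\|\nabla M_\pi\|^2/M_\pi$ is therefore at least $p-4\Lambda(K)$. The risk of $\delta_{\rm mle}$ is at most $p$, which gives the bound on $\Delta(K)$. □

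For the ball we use the notation

$$R=\|X\|,\quad U=X/R,\quad A=\theta'U,\quad T=m-R,\quad\mu=m-A,$$

together with $\lambda=\|\theta\|$ and $r_\lambda=(\lambda^2+p)^{1/2}$. Note that $\mu\ge0$ when $\theta\in\Theta(m)$. If $\delta=\delta_{\rm mle}-h(R)U$, then

$$G(\theta,\delta)=\mathrm E_\theta[2h(R)(R\wedge m-A)-h(R)^2],\qquad R\wedge m-A=\mu-T_+.\tag{2}$$

We recall Lemmas 1 and 2 of Marchand and Perron (2001). The function $\bar g_\lambda(r)=\mathrm E_\theta[A\mid R=r]$ equals $\lambda\rho(\lambda r)$, where $\rho=I_{p/2}/I_{p/2-1}$, and $\delta_{\rm BU}=\bar g_m(R)U$. The ratio $\rho$ increases from 0 to 1, and $\rho(t)/t$ decreases from $1/p$. The Bessel recurrences also give $\rho'=1-\rho^2-(p-1)\rho/t$.

**LEMMA 2.** *For every $\theta$,*

$$0\le r_\lambda-\mathrm E_\theta R\le1/r_\lambda,\qquad\|R-r_\lambda\|_2\le\sqrt2,\qquad\|A-\lambda^2/r_\lambda\|_2\le1+\sqrt2 .$$

PROOF. We have $\mathrm E_\theta R^2=r_\lambda^2$, and $\operatorname{Var}_\theta R\le1$ by the Gaussian Poincaré inequality. This gives the first claim. The second follows from $\|R-r_\lambda\|_2^2=2r_\lambda(r_\lambda-\mathrm E_\theta R)$. For the third, write $A-\lambda^2/r_\lambda=\{A(r_\lambda-R)+\theta'Z\}/r_\lambda$ and use $|A|\le\lambda\le r_\lambda$. □

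The next lemma supplies the boundary correction. It is proved in the Appendix.

**LEMMA 3.** *For all $b,H>0$ there is a constant $B=B(b,H)$ with the following property. Let $a\ge4b$, let $\kappa_1,\dots,\kappa_{p-1}\in[0,1/a]$ have sum at most $H$, and put*

$$f(t)=e^{-t^2/2}\prod_{i=1}^{p-1}(1-\kappa_it),\qquad t<a.$$

*Let $T$ have density proportional to $f(t)e^{\mu t}$ on $(-\infty,a)$. There is a function $k$, not depending on $\mu$, which vanishes outside $[-2b,2b]$ and satisfies $|k|\le B$, such that:*

(a) *$\mathrm E[k(T)(\mu-T_+)]\ge\mathrm P[|T|\le2b]$ for all real $\mu$;*

(b) *$\mathrm P[T\le2b]\le B\,\mathrm P[|T|\le2b]$ for all $\mu\ge0$.*

*The product $kf$ is a step function with four steps that depends only on $b$ and $H$.*

For the ball, $R$ has conditional density proportional to $r^{p-1}e^{-(r-A)^2/2}$ given $U$. Hence the conditional law of $T$ is as in Lemma 3, with $a=m$ and $\kappa_i=1/m$, whenever $m\ge4b$ and $p/m\le H$.

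## 3. Dominance results

For $\psi\in C^1[0,m]$ with $\psi(0)=0$, put

$$S\psi(r)=2\psi'(r)+\frac{2(p-1)}r\psi(r)-\psi(r)^2 .$$

This is Stein's unbiased estimate of the amount by which $X-\psi(R)U$ improves on $X$. Theorem 1 converts such an improvement into one on $\delta_{\rm mle}$. Theorems 2 and 3 treat large and small values of $m/p$, and Theorem 4 covers all $(m,p)$.

**THEOREM 1.** *For all $b,H>0$ there are $\varepsilon,\eta>0$, depending only on $b$ and $H$, with the following property. Suppose that $m\ge4b$ and $p/m\le H$, that $S\psi\ge0$ on $(0,m]$, and that $0\le\psi\le\eta$ on $[m-2b,m]$. Let $\chi(r)=1\wedge\{(m-r)_+/(2b)\}$ and*

$$\delta=\delta_{\rm mle}-\{\chi(R)\psi(R)+\varepsilon k(m-R)\}U,\tag{3}$$

*with $k$ as in Lemma 3. Then $G(\theta,\delta)>0$ for all $\theta\in\mathbb R^p$, and*

$$G(\theta,\delta)\ge\mathrm E_\theta[S\psi(R);\,R<m-2b]+\eta\,\mathrm P_\theta[R\ge m-2b]\quad\text{for all }\theta\in\Theta(m).$$

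PROOF. Take $\varepsilon=1/(2B^2)$, and choose $\eta\le\varepsilon/B$ so that $\eta(1/b+2\varepsilon B)\le\varepsilon/2$. The vector field $\chi(R)\psi(R)U$ is Lipschitz in $X$ and vanishes for $R\ge m$. By (2) and Stein's identity,

$$G(\theta,\delta)=\mathrm E_\theta[S(\chi\psi)(R)]+2\varepsilon\,\mathrm E_\theta[k(T)(\mu-T_+)]-\mathrm E_\theta[\varepsilon^2k(T)^2+2\varepsilon k(T)\chi(R)\psi(R)].$$

On $(m-2b,m)$ we have $S(\chi\psi)\ge\chi S\psi+2\chi'\psi\ge-\eta/b$. Applying Lemma 3(a) conditionally on $U$, we obtain

$$
\begin{aligned}
G(\theta,\delta)&\ge\mathrm E_\theta[S\psi(R);\,T>2b]+\Big(2\varepsilon-\frac\eta b-\varepsilon^2B^2-2\varepsilon B\eta\Big)\mathrm P_\theta[|T|\le2b]\\
&\ge\mathrm E_\theta[S\psi(R);\,T>2b]+\varepsilon\,\mathrm P_\theta[|T|\le2b].
\end{aligned}
$$

This is positive for every $\theta$. If $\theta\in\Theta(m)$, then $\mu\ge0$, and Lemma 3(b) completes the proof. □

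**THEOREM 2.** *There is an absolute constant $C$ such that, whenever $m\ge Cp$,*

$$\frac{4j^2}{(m+C)^2}\le\Delta(m,p)\le\frac{4j^2}{m^2}.$$

*The lower bound is achieved by (3) with $b=H=1$ and*

$$\psi(r)=\frac{2j}{m+L}\,\frac{J_{p/2}(jr/(m+L))}{J_{p/2-1}(jr/(m+L))},$$

*where $L$ is an absolute constant.*

PROOF. The upper bound is Lemma 1(b). Let $\eta$ be given by Theorem 1 for $b=H=1$, and put $L=4/\eta$. We have $\psi=-2u'/u$, where $u$ is the positive, radially decreasing first eigenfunction of $\Theta(m+L)$. Hence $\psi$ is finite and nonnegative on $[0,m+L)$, and

$$S\psi=\frac{4j^2}{(m+L)^2}.\tag{4}$$

Suppose that $\psi(r)\ge8p/m$ at some $r\in[m/2,m]$. Then $(p-1)/r\le\psi(r)/4$, and (4) gives $\psi'\ge\psi^2/4$ at $r$. Both inequalities persist on $[r,m+L)$, so $(1/\psi)'\le-1/4$ there. As $1/\psi$ stays positive, $\psi(r)\le4/L$. Therefore $\psi\le(8p/m)\vee\eta$ on $[m/2,m]$.

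Take $C\ge\max\{4,\,8/\eta,\,(10/\eta)^{1/2}\}$. Then $C\ge L$ and Theorem 1 applies. By (1), the constant in (4) is at most $\eta$. The gain is thus at least this constant throughout $\Theta(m)$. □

**REMARK 1.** The estimator of Theorem 2 has maximum risk at most $p-4j^2/(m+C)^2$ on $\Theta(m)$. By Lemma 1(b), it is second-order minimax as $m\to\infty$, uniformly over $p\le m/C$. By Theorem 1, it also has smaller risk than $\delta_{\rm mle}$ when the constraint is false.

For the other regime, put

$$\tau=\frac{m^2}{m^2+p},\qquad\gamma=m-\tau r_m=m(1-\sqrt\tau)=\frac{mp}{r_m(r_m+m)} .$$

The last expression shows that

$$\tfrac14\{m\wedge(p/m)\}\le\gamma\le p/r_m.\tag{5}$$

**THEOREM 3.** (a) *For all $(m,p)$, $\ |\sqrt{\Delta(m,p)}-\gamma|\le\sqrt2$.*

(b) *If $m\le\sqrt p$, then $m^2(1-5m/\sqrt p)\le\Delta(m,p)\le m^2$.*

(c) *$\Delta(m,p)/\gamma^2\to1$ along any sequence with $m/p\to0$.*

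PROOF. (a) Let $\theta\in\Theta(m)$. For $p\ge2$, Stein's identity and Jensen's inequality give

$$\mathrm E_\theta[R-A]=(p-1)\mathrm E_\theta[1/R]\ge(p-1)/r_m.$$

For $p=1$ the left side is $2\phi(\theta)$, so the same lower bound holds.

Next, $\mathrm E_\theta(R-m)_+$ is largest at $\lambda=m$. There $R\ge m+Z_1$, where $Z_1=\theta'Z/m$, so

$$\mathrm E_\theta(R-m)_+=\mathrm E_\theta R-m+\mathrm E_\theta(m-R)_+\le r_m-m+(2\pi)^{-1/2}.$$

Subtracting gives, throughout $\Theta(m)$,

$$\mathrm E_\theta[R\wedge m-A]\ge\gamma-1/r_m-(2\pi)^{-1/2}\ge\gamma-\sqrt2 .$$

By (2), the constant function $h=(\gamma-\sqrt2)_+$ gains at least $h^2$. This proves the lower bound.

For the upper bound, the properties of $\rho$ give

$$m^2-\bar g_m^2-(p-1)\bar g_m/r=\bar g_m'\le\bar g_m/r,$$

that is, $\bar g_m^2+p\bar g_m/r\ge m^2$. At $r=r_m$ this forces $\bar g_m(r_m)\ge\tau r_m$. Since $\bar g_m$ increases and $\bar g_m(r)/r$ decreases, we have $\tau(r\wedge r_m)\le\bar g_m(r)\le m$ for all $r$. It follows that

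$$|r\wedge m-\bar g_m(r)|\le\gamma+(r_m-r)_+ .$$

By Lemma 2, the boundary uniform prior has $Q(\pi)^{1/2}\le\gamma+\sqrt2$. Now apply Lemma 1(a).

(b) The risk of $\delta_{\rm mle}$ at the origin is at most $m^2$, which gives the upper bound. The constant estimator 0 has gain $\mathrm E_\theta[(R\wedge m)^2-2(R\wedge m)\bar g_\lambda(R)]$. With $x=m^2/p\le1$, the Chernoff bound gives

$$\mathrm P_\theta[R<m]\le\mathrm P_0[R<m]\le(xe^{1-x})^{p/2}\le(ex)^{1/2}.$$

Also $\mathrm E_\theta\bar g_\lambda(R)\le m^2r_m/p\le\sqrt2\,m^2/\sqrt p$. Since $\sqrt e+2\sqrt2<5$, the lower bound follows.

(c) Passing to subsequences, we may assume that $m\to\infty$ or that $m$ is bounded. In the first case $\gamma\to\infty$ by (5), and (a) applies. In the second, $m/\sqrt p\to0$ and $\gamma/m\to1$, and (b) applies. □

**THEOREM 4.** *There is an absolute constant $c>0$ such that, for all $m>0$ and $p\ge1$,*

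$$c\Big(m^2\wedge\frac{p^2}{m^2}\Big)\le\Delta(m,p)\le m^2\wedge\frac{10p^2}{m^2}.$$

PROOF. The upper bound follows from the risk of $\delta_{\rm mle}$ at the origin, Lemma 1(b) and (1). For the lower bound put $H=1200$, and suppose first that $p/m\ge H$. If $m\le12$, then $m/\sqrt p\le1/10$, and Theorem 3(b) gives $\Delta\ge m^2/2$. If $m>12$, then $\gamma\ge3$ by (5), and Theorem 3(a) gives $\Delta\ge\gamma^2/4$. This has the required order by (5).

Now suppose that $p/m<H$. Apply Theorem 1 with $b=1/(4H)$ and $\psi(r)=\kappa r$, where $\kappa=(\eta/m)\wedge(p/m^2)$. Then $S\psi=2\kappa p-\kappa^2r^2\ge\kappa p$ on $(0,m]$. Hence

$$\Delta\ge(\kappa p)\wedge\eta\ge\{1\wedge(\eta/H^2)\}\,p^2/m^2.\qquad\square$$

**REMARK 2.** Suppose that $m/\sqrt p\to\infty$ and $m/p\to0$. The largest uniform improvement on $X$ lies between $p^2/(m^2+p)$, which $\tau X$ achieves, and $4j^2/m^2$. As $j\sim p/2$, it is asymptotic to $p^2/m^2$, whereas $\gamma^2\sim p^2/(4m^2)$. Replacing the benchmark $X$ by $\delta_{\rm mle}$ thus leaves one quarter of the available gain in this range. By Theorem 2, it leaves asymptotically all of it when $m\ge Cp$ and $m\to\infty$.

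## 4. Bayesian estimators

Section 4.1 gives a construction that applies to every convex body. Section 4.2 determines how far simpler priors can go.

### 4.1. Bayesian dominance results

Let $K$ have diameter $d$. Fix $n\ge1$, and put $\varepsilon=d^2/n$ and $q=n/(n+1)$. Starting from $F_0=0$, define priors on $K$ by

$$\pi_t(d\theta)\propto e^{-F_t(\theta)/\varepsilon}\,d\theta,\qquad F_{t+1}(\theta)=qF_t(\theta)+(1-q)\,G(\theta,\delta_{\pi_t}).\tag{6}$$

Thus $\pi_0$ is uniform, and later priors put more weight where the earlier Bayes estimators gained least.

The recursion is an entropic mirror descent, and inequality (8) below is the usual estimate for that method [see Lu, Freund and Nesterov (2018)]. Montiel Olea and Zubova (2026) apply a stochastic mirror method to minimax estimation of a bounded normal mean. What is needed here is a bound on the entire risk function of a single Bayes estimator.

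**THEOREM 5.** *If $N\ge(n+1)(d^2+3\log n+4)$, then*

$$\inf_{\theta\in K}G(\theta,\delta_{\pi_N})\ge\Delta(K)-\frac{d^2}n\big[3+p\log\{n(d+2)\}\big].$$

*Moreover, $\Delta(K)=\inf_\pi Q(\pi)$.*

PROOF. Write $G_t=G(\cdot,\delta_{\pi_t})$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. Pinsker's inequality for the posterior distributions, followed by the chain rule, gives

$$\mathrm E_\pi\|\delta_\pi-\delta_{\pi'}\|^2\le d^2\,\mathrm{KL}(\pi,\pi').\tag{7}$$

Put

$$
\begin{aligned}
\Phi(\pi)&=Q(\pi)+\varepsilon\,\mathrm{KL}(\pi,\pi_0),\\
\Phi_t(\pi)&=\int G_t\,d\pi+d^2\,\mathrm{KL}(\pi,\pi_t)+\varepsilon\,\mathrm{KL}(\pi,\pi_0).
\end{aligned}
$$

By Lemma 1(a) and (7), $\Phi(\pi)\le\Phi_t(\pi)\le\Phi(\pi)+d^2\,\mathrm{KL}(\pi,\pi_t)$. By (6), $\Phi_t(\pi)=\Phi_t(\pi_{t+1})+(d^2+\varepsilon)\mathrm{KL}(\pi,\pi_{t+1})$. Therefore

$$\Phi(\pi_{t+1})+(d^2+\varepsilon)\mathrm{KL}(\pi,\pi_{t+1})\le\Phi(\pi)+d^2\,\mathrm{KL}(\pi,\pi_t).\tag{8}$$

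Taking $\pi=\pi_t$ shows that $\Phi(\pi_t)$ is nonincreasing in $t$. In particular, $\mathrm{KL}(\pi_N,\pi_0)\le Q(\pi_0)/\varepsilon\le n$. Taking $\pi=\pi_N$ in (8) then gives, by induction,

$$\mathrm{KL}(\pi_N,\pi_t)\le nq^t,\qquad0\le t\le N.$$

We now pass to pointwise bounds. For $\theta\in K$ and any prior $\pi$ on $K$, Jensen's inequality gives

$$\int\frac{\phi(x-\theta)^2}{M_\pi(x)}\,dx\le\int e^{\|\theta-\xi\|^2}\pi(d\xi)\le e^{d^2}.$$

With the Cauchy–Schwarz inequality and (7), this yields

$$|G_N(\theta)-G_t(\theta)|\le2d\,\mathrm E_\theta\|\delta_{\pi_N}-\delta_{\pi_t}\|\le2d^2e^{d^2/2}n^{1/2}q^{t/2}.$$

Now $F_N=(1-q)\sum_{t<N}q^{N-1-t}G_t$ and $|G_N|\le d^2$. Summing the geometric series, we obtain on $K$

$$|F_N-G_N|\le5d^2e^{d^2/2}n^{1/2}q^{(N-1)/2}\le\varepsilon .$$

The last step uses $\log(1/q)\ge1/(n+1)$ and the assumption on $N$.

Since $\int F_N\,d\pi_N+\varepsilon\,\mathrm{KL}(\pi_N,\pi_0)=-\varepsilon\log\int e^{-F_N/\varepsilon}d\pi_0$, it follows that

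$$Q(\pi_N)=\int G_N\,d\pi_N\le2\varepsilon-\varepsilon\log\int e^{-G_N/\varepsilon}\,d\pi_0 .$$

Differentiation under the integral sign shows that $\|\nabla G_N\|\le d^2+2d$ on $K$. Let $\theta_*$ minimize $G_N$ on $K$, and put $s=1/\{n(d+2)\}$. The set $\theta_*+s(K-\theta_*)$ has $\pi_0$-probability $s^p$, and $G_N\le G_N(\theta_*)+\varepsilon$ on it. Hence

$$\Delta(K)\le\inf_\pi Q(\pi)\le Q(\pi_N)\le G_N(\theta_*)+\varepsilon\{3+p\log(1/s)\}.$$

This is the first claim. Since $G_N(\theta_*)\le\Delta(K)$, letting $n\to\infty$ gives the second. □

**COROLLARY 1.** *There is an absolute constant $C$ with the following property. For any $(m,p)$, run (6) on $\Theta(m)$ with $n=C(m+p)^5$, and let $N$ be the least integer allowed in Theorem 5, so that $N=O((m+p)^7)$. Then $\pi_N$ is orthogonally invariant, $\delta_{\pi_N}$ is admissible, and*

$$G(\theta,\delta_{\pi_N})\ge\tfrac12\Delta(m,p)>0\quad\text{for all }\theta\in\Theta(m).$$

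PROOF. The recursion preserves invariance, and a unique Bayes estimator is admissible. Here $d=2m$, so Theorem 4 gives $pd^2/\Delta(m,p)\le4(m+p)^4/c$. The ratio of the error term in Theorem 5 to $\Delta(m,p)$ is therefore at most

$$\frac{4\,[3+\log\{2C(m+p)^6\}]}{c\,C\,(m+p)} .$$

For $C$ large, this is below $1/2$ for all $(m,p)$. □

### 4.2. Priors in closed form

Let $\delta_{\rm TN}$ be the Bayes estimator for the $N_p(0,(m^2/p)I_p)$ distribution truncated to $\Theta(m)$. The variance is the one familiar from Pinsker's (1980) minimax theory. The density has the form $\exp\{-h(\|\theta\|^2)\}$ with $h$ convex, so this prior belongs to the class studied by Marchand and Perron (2001).

**THEOREM 6.** *There is an absolute constant $C$ such that, for all $(m,p)$ and all $\theta\in\Theta(m)$,*

$$G(\theta,\delta_{\rm TN})\ge\gamma^2-C(1+\gamma).$$

PROOF. The posterior distribution is $N_p(\tau X,\tau I_p)$ truncated to $\Theta(m)$. Write $\delta_{\rm TN}=\{\tau R-s(R)\}U$. The derivative $\tau-s'(R)$ is the posterior variance of $\theta'U$, which lies in $[0,\tau]$ by the inequality of Brascamp and Lieb (1976). Thus $s(0)=0$ and $0\le s'\le1$.

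When $R=r_m$, the posterior is the law of $\sqrt\tau(mU+Y)$, with $Y$ standard normal, conditioned on $W=\|mU+Y\|^2-r_m^2\le0$. The centered noncentral chi-square variable $W$ satisfies $\mathrm EW^4\le15(\mathrm EW^2)^2$. By the Cauchy–Schwarz and Hölder inequalities,

$$\mathrm P[W\le0]\ge\frac{(\mathrm E|W|)^2}{4\,\mathrm EW^2}\ge\frac1{60}.$$

Hence $s(r_m)\le\sqrt{60}$ and $0\le s(R)\le8+(R-r_m)_+$. By Lemma 2, $\|s(R)\|_2\le10$.

Write $r=r_\lambda$, and put

$$D=R\wedge m-\tau R,\qquad V=\tau R-A,\qquad d_0=r\wedge m-\tau r,\qquad v_0=\tau r-\lambda^2/r.$$

Then $v_0\ge0$ and $0\le d_0\le(1-\tau)m\le2\gamma$. Lemma 2 gives $\|D-d_0\|_2\le\sqrt2$ and $\|V-v_0\|_2\le4$. Since $v_0s(R)\ge0$,

$$
\begin{aligned}
G(\theta,\delta_{\rm TN})&=\mathrm E_\theta[D^2+2DV+2s(R)V-s(R)^2]\\
&\ge d_0^2+2d_0v_0-2v_0(d_0-\mathrm E_\theta D)-C(1+\gamma).
\end{aligned}\tag{9}
$$

If $r\ge m$, then $d_0\ge\gamma$. If $r<m$, then $d_0=(1-\tau)r$ and $v_0=p/r-d_0$, so

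$$d_0^2+2d_0v_0=2p(1-\tau)-(1-\tau)^2r^2\ge p^2/r_m^2.$$

In both cases, using (5), $d_0^2+2d_0v_0\ge\gamma^2$.

It remains to bound $v_0(d_0-\mathrm E_\theta D)$. We have

$$d_0-\mathrm E_\theta D=(1-\tau)(r-\mathrm E_\theta R)+\beta,\qquad\beta=\mathrm E_\theta(R-m)_+-(r-m)_+ .$$

By Lemma 2, $v_0(r-\mathrm E_\theta R)\le1$ and $\beta\le\sqrt2$. Also $(m-r)_+\beta\le1/2$, because $4(m-r)(R-m)_+\le(R-r)^2$ when $r<m$. Finally,

$$v_0\le2(m-r)_++3\gamma .$$

For $\tau\le1/2$, this follows from $v_0\le\tau r_m=\gamma\sqrt\tau/(1-\sqrt\tau)$. For $\tau>1/2$, it follows from $v_0=p(r_m^2-r^2)/(rr_m^2)\le2(r_m-r)$ and $r_m-m=\gamma/\sqrt\tau$. Thus $v_0(d_0-\mathrm E_\theta D)\le2+3\sqrt2\,\gamma$, and (9) gives the result. □

**COROLLARY 2.** *There is an absolute constant $c>0$ such that, whenever $m\le cp$, at least one of $\delta_{\rm BU}$ and $\delta_{\rm TN}$ dominates $\delta_{\rm mle}$. If $m\to\infty$ and $m/p\to0$, then $\inf_{\theta\in\Theta(m)}G(\theta,\delta_{\rm TN})\sim\Delta(m,p)$.*

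PROOF. By (5) and Theorem 6, there is an absolute $c$ such that $\delta_{\rm TN}$ dominates when $1/c\le m\le cp$. If $m<1/c$ and $m\le cp$, then $m^2\le p$, and $\delta_{\rm BU}$ dominates by Example 1 of Marchand and Perron (2001). The second claim follows from Theorems 3 and 6. □

The order $p$ in Corollary 2 cannot be exceeded by priors of this kind. For an orthogonally invariant prior, write $\delta_\pi=g_\pi(R)U$. Marchand and Perron (2001, Theorems 4 and 5) show that $g_\pi$ is nondecreasing with values in $[0,m]$. They also show that $g_\pi(r)/r$ is nonincreasing when the prior density is proportional to $\exp\{-h(\|\theta\|^2)\}$ with $h$ convex. This covers the fully uniform prior and its exponential tilts in $\|\theta\|^2$. The same monotonicity holds for uniform priors on spheres.

**THEOREM 7.** *There is an absolute constant $C$ such that, when $m\ge Cp$, no Bayes estimator for an orthogonally invariant prior with $g_\pi(r)/r$ nonincreasing dominates $\delta_{\rm mle}$.*

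PROOF. Suppose that such dominating estimators exist along a sequence with $p/m\to0$. Put $D(r)=r\wedge m-g_\pi(r)$ and $\alpha=g_\pi(m/2)/(m/2)$. Dominance at $\theta=0$ and Markov's inequality give

$$p\ge\alpha^2\,\mathrm E_0[R^2;\,R\le m/2]=\alpha^2p\,\mathrm P[\chi^2_{p+2}\le m^2/4]\ge\alpha^2p\,(1-12p/m^2).$$

So eventually $\alpha\le1+12p/m^2$. Since $g_\pi(r)\le(\alpha r)\wedge m$ for $r\ge m/2$, we have $D(r)\ge-12p/m$ for those $r$.

Now take $\|\theta\|=m$ and $Z_1=\theta'Z/m$. Then

$$m+Z_1\le R\le m+Z_1+\frac{\|Z\|^2}{2m},\qquad0\le\mu=\frac m2\|U-\theta/m\|^2\le\frac{2\|Z\|^2}m .$$

Hence $T$ converges in law to $N(0,1)$, $T_+\le|Z_1|$ and $\|\mu\|_2\to0$. Dominance and (2) give

$$\|D(R)\|_2^2\le2\|D(R)\|_2\|\mu\|_2+24p/m+2m^2\,\mathrm P[Z_1<-m/2].$$

Thus $\|D(R)\|_2\to0$. The function $t_++D(m-t)=m-g_\pi(m-t)$ is nondecreasing in $t$, and the limiting law of $T$ charges every interval. It follows that $D(m-t)\to0$ uniformly for $|t|\le2$.

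On the other hand, apply Lemma 3(a) with $b=H=1$ and average over $U$ and $\pi$. Since $\mathrm E_\pi[\mu-T_+\mid X]=D(R)$, we obtain

$$\mathrm E_\pi[k(T)D(R)]\ge\mathrm P_\pi[|T|\le2].$$

Therefore $\sup_{|t|\le2}|D(m-t)|\ge1/B(1,1)$, a contradiction. □

## 5. Other convex parameter spaces

The eigenvalue formula of Theorem 2 holds asymptotically without symmetry or smoothness.

**THEOREM 8.** *For every fixed convex body $K\subset\mathbb R^p$,*

$$\lim_{m\to\infty}m^2\Delta(mK)=4\Lambda(K).$$

PROOF. Lemma 1(b) gives $m^2\Delta(mK)\le4\Lambda(K)$. By Theorem 5, we may choose priors $\pi=\pi^{(m)}$ on $mK$ with $Q(\pi)\le\Delta(mK)+m^{-3}$. Put $u_m(x)=\{m^pM_\pi(mx)\}^{1/2}$ for $x\in K$. Since $\delta_{\rm mle}(x)=x$ on $mK$,

$$4\int_K\|\nabla u_m\|^2\le m^2Q(\pi)=O(1),\qquad\int_Ku_m^2\le1.\tag{10}$$

Take a sequence along which $m^2\Delta(mK)$ tends to its lower limit. By the Rellich theorem, we may assume that $u_m\to u$ weakly in $H^1$ and strongly in $L^2$. It suffices to show that $\int u^2=1$ and that $u$ has zero trace on $\partial K$. Then (10) and weak lower semicontinuity give $\liminf m^2\Delta(mK)\ge4\Lambda(K)$.

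*No mass is lost.* Let $d$ be the diameter of $K$, and let $md\ge1$. For $\theta\in mK$, the set $\theta+(mK-\theta)/(md)$ lies in $mK$, is within distance 1 of $\theta$, and has volume $\operatorname{vol}(K)/d^p$. Its $\mathrm P_\theta$-probability is thus at least some $c_K>0$. For any $L>0$, it follows that

$$
\begin{aligned}
1-\int_Ku_m^2&\le\mathrm P[\|Z\|>L]+\pi\{\operatorname{dist}(\theta,\partial(mK))\le L\}\\
&\le\mathrm P[\|Z\|>L]+\frac1{c_K}\int_{\{x\in K:\ \operatorname{dist}(x,\partial K)\le(L+1)/m\}}u_m^2 .
\end{aligned}
$$

The last integral tends to 0 by strong convergence. Letting $L\to\infty$ gives $\int u^2=1$.

*The trace vanishes.* For small $a>0$, let $K_a$ be the union of the closed balls of radius $a$ contained in $K$, and put $\Gamma_a=\partial K\cap\partial K_a$. Almost every point of $\partial K$, for surface measure, belongs to $\Gamma_a$ for all small enough $a$ [McMullen (1974)]. So it is enough to treat a fixed $\Gamma_a$.

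The body $mK_a$ is the outer parallel set, at distance $ma$, of a convex set. Its inward unit normal $\nu$ is therefore Lipschitz, and its principal curvatures $\kappa_i$ lie in $[0,1/(ma)]$ almost everywhere. The map $(y,t)\mapsto y+t\nu(y)$, for $y\in\partial(mK_a)$ and $t<ma$, is injective and has Jacobian $\prod_i(1-\kappa_i(y)t)$.

Let $y\in m\Gamma_a$. A hyperplane supporting $mK$ at $y$ also supports $mK_a$, so it is orthogonal to $\nu(y)$. Hence $\delta_{\rm mle}(y+t\nu)=y+t_+\nu$. When $ma\ge4\vee p$, the conditional law of $t$, given that $X$ lies on this ray, is as in Lemma 3 with $b=H=1$ and $\mu=\nu'(\theta-y)$.

Define $\delta=\delta_{\rm mle}+B^{-2}k(t)\nu$ on these rays, where $k$ is formed from the curvatures at $y$, and put $\delta=\delta_{\rm mle}$ elsewhere. On a ray, the loss decreases by $2B^{-2}k(t)(\mu-t_+)-B^{-4}k(t)^2$. Lemma 3(a) therefore gives

$$G(\theta,\delta)\ge B^{-2}\,\mathrm P_\theta[X\in E_m],\qquad E_m=\{y+t\nu(y):y\in m\Gamma_a,\ 0\le t\le1\}.$$

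By Lemma 1(a), $\int_{E_m/m}u_m^2\le B^2Q(\pi)=O(m^{-2})$.

Returning to the scale of $K$, for $y\in\Gamma_a$ we have

$$u_m(y)^2\le2m\int_0^{1/m}u_m(y+t\nu)^2\,dt+\frac2m\int_0^{1/m}\|\nabla u_m(y+t\nu)\|^2\,dt .$$

The Jacobian is bounded below on these segments. Integrating over $\Gamma_a$ and using (10) gives $\int_{\Gamma_a}u_m^2=O(1/m)$. The trace operator from $H^1$ to $L^2(\partial K)$ is bounded, hence weakly continuous, so the trace of $u$ vanishes on $\Gamma_a$. □

**REMARK 3.** For a sample of size $\ell$ from $N_p(\theta,I_p)$ with $\theta\in K$, take $m=\sqrt\ell$. The largest uniform reduction in the mean squared error of the restricted maximum likelihood estimator is then $\{4\Lambda(K)+o(1)\}/\ell^2$. By Theorem 5, the recursion (6) gives Bayes estimators that achieve it.

## APPENDIX

PROOF OF LEMMA 3. Let

$$w_0=\mathbf 1_{(b,2b)}-5\,\mathbf 1_{(0,b)},\qquad w_1=\mathbf 1_{(-b,0)}-\mathbf 1_{(-2b,-b)},$$

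and define the continuous functions

$$\Psi_i(\mu)=\frac{\int w_i(t)(\mu-t_+)e^{\mu t}\,dt}{\int_{-2b}^{2b}e^{\mu t}\,dt},\qquad i=0,1 .$$

The numerator of $\Psi_1$ equals $(1-e^{-b\mu})^2$. Thus $\Psi_1\ge0$, with equality only at $\mu=0$, and $\Psi_1(\mu)\to\infty$ as $\mu\to-\infty$. Direct calculation gives $\Psi_0(0)=b/4$. Moreover, $\Psi_0(\mu)\to\infty$ as $\mu\to\infty$, and $\Psi_0(\mu)\to0$ as $\mu\to-\infty$.

The set $\{\Psi_0\le b/8\}$ is therefore closed, bounded above and does not contain 0. On this set $\Psi_1$ has a positive lower bound and $\Psi_0$ is bounded below. Hence there is a constant $B_0=B_0(b)>0$ such that $\Psi_0+B_0\Psi_1\ge b/8$ on $\mathbb R$. The step function $w=(8/b)(w_0+B_0w_1)$ then satisfies

$$\int w(t)(\mu-t_+)e^{\mu t}\,dt\ge\int_{-2b}^{2b}e^{\mu t}\,dt\quad\text{for all real }\mu.\tag{11}$$

For $|t|\le2b$ we have $|\kappa_it|\le1/2$, and so

$$e^{-2b^2-4bH}\le f(t)\le e^{2bH}.\tag{12}$$

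Put $k=e^{2bH}w/f$ on $[-2b,2b]$, and $k=0$ elsewhere. By (12), $k$ is bounded in terms of $b$ and $H$. By (11) and (12),

$$\int k(t)(\mu-t_+)f(t)e^{\mu t}\,dt\ge\int_{-2b}^{2b}f(t)e^{\mu t}\,dt ,$$

which is (a).

For (b), let $\mu\ge0$. Since $f(t)\le e^{H|t|-t^2/2}$ for $t<0$,

$$\int_{-\infty}^{-2b}f(t)e^{\mu t}\,dt\le e^{-2b\mu}\int_{-\infty}^0e^{H|t|-t^2/2}\,dt .$$

By (12),

$$\int_{-2b}^{2b}f(t)e^{\mu t}\,dt\ge4b\,e^{-2b\mu}e^{-2b^2-4bH}.$$

The ratio of these two bounds depends only on $b$ and $H$. Taking $B$ large enough completes the proof. □
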